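# One Flow on One Route: Deadline Feasibility Is PSPACE-Complete under Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest deadline that a scheduler can guarantee to a single constant-rate flow on an $n$-hop wireless route with fixed slice widths. We prove that deciding whether a throughput/deadline pair is feasible is PSPACE-complete under primary interference, and under $\phi$-hop interference for every fixed $\phi\ge1$. Hardness holds at the maximum throughput of the route, with all numbers polynomial in $n$. For numbers written in binary, the Exponential Time Hypothesis rules out algorithms that are subexponential in $n$. Unconditionally, there are routes on which a feasible deadline requires a schedule of length $2^{\Omega(n)}$, while a deadline one slot larger can be met with a schedule of polynomial length. Under total interference, we give an exact formula for the minimum deadline at maximum throughput, which places that case in $\Sigma_2^p$. The hardness results concern exact deadlines and leave constant-factor approximation open.

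## I. Introduction

Before a network provider signs a service agreement, it needs to know the tightest deadline it can promise at a given throughput. Jones and Modiano [1] study this question for multi-hop wireless networks in which each flow owns a slice of every link on its route. Their basic object is the feasible throughput/deadline region of a *solitary flow*, which has the route to itself. They find its maximum throughput, and its minimum deadline at low throughput. The rest of the boundary is left undetermined.

Theorem 4 of [1] states that computing this boundary has complexity exponential in the route length. The argument recasts the problem as a search for a cycle in an exponentially large graph, and evaluates the best known algorithm on that graph. It does not exclude a faster method, and there are reasons to expect one. Under primary interference the conflict graph is a path, all traffic moves in one direction, and there is only one deadline. We therefore ask how much computation a solitary flow can express. We show that it can express any polynomial-space computation.

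To see where this power comes from, consider a flow of rate $\lambda$ on three links under primary interference. Let the outer links be very wide and the middle link have width $5\lambda/4$. The middle link must transmit in four slots out of five. Its neighbors are confined to the remaining slots, so packets advance in batches.

Now chain many such narrow links, separated by wide ones. A tight deadline can force the wide links to transmit in unison and still leave the scheduler one choice: which gap between transmissions to shorten by a slot. Each narrow link responds to a short gap by a small amount that depends on its width. The deadline bounds a sum of these amounts, and this is enough to check the steps of a computation.

Several neighboring problems are tractable. Hajek and Sasaki [2] schedule prescribed link demands under primary interference in polynomial time. Djukic and Valaee [3] give each link one block of slots per frame, and order the blocks efficiently when traffic moves in a common direction. Later work of Jones and Modiano [4], [5] continues the study of deadline guarantees in multi-hop networks. For a fixed schedule, the backlog is given by a min-plus convolution from network calculus [6], which we use throughout.

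On the hardness side, Orlin [7] showed that periodic versions of NP-complete problems such as satisfiability are PSPACE-complete. Papadimitriou and Tsitsiklis [8] proved that controlling stochastic multiclass queueing networks is EXP-complete.

The closest earlier results concern pinwheel scheduling, which was shown to be NP-hard by Kleinberg and Mishra [9] and PSPACE-complete by Fotakis et al. [10]. A pinwheel instance is a star network with a separate one-hop flow and deadline on every link. Hardness of the *multi-flow* problem in [1] therefore follows from [10]. That embedding needs many deadlines and many mutually interfering links, and a solitary flow under primary interference has neither. To our knowledge, even NP-hardness was not known for a solitary flow. Our contributions are the following.

- In Section III, we show that a single linear constraint on a sliding window of letters can encode a polynomial-space computation.
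- In Section IV, we turn such a constraint into a list of slice widths. We prove that *every* cyclic policy meeting the deadline spells out a solution.
- In Section V-A, we deduce PSPACE-completeness for each fixed $\phi\ge1$, a conditional exponential bound on running time, and an unconditional exponential bound on schedule length.
- In Section V-B, we find the minimum deadline at maximum throughput under total interference.

## II. Preliminaries

### A. System Model

We use the model of [1] with one flow and an unbounded horizon. The route consists of links $1,\dots,n$ with slice widths $\boldsymbol w=(w_1,\dots,w_n)$. The network starts empty, and $\lambda$ packets arrive at link 1 at the beginning of each slot $t=1,2,\dots$.

We write $\mu_e(t)=1$ if link $e$ is *active* in slot $t$, and $\mu_e(t)=0$ if it is *idle*. An active link forwards the oldest $w_e$ packets in its queue, or all of them if there are fewer. The next link can serve these packets from the following slot on.

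Under $\phi$-hop interference, distinct links $e$ and $e'$ cannot be active together if $|e-e'|\le\phi$. Primary interference is $\phi=1$, and total interference is $\phi=n-1$. When $\phi$ is fixed, constants and polynomials may depend on it.

Let $X_e(t)$ be the number of packets served by link $e$ in slots $1,\dots,t$. A policy *supports* the deadline $\tau$ if, for every $t$, the packets arriving in slot $t$ are served by link $n$ no later than slot $t+\tau-1$. Since service is in order, this is equivalent to the backlog bound

$$\lambda t-X_n(t)\le\lambda(\tau-1)\qquad\forall\,t\ge0,\tag{1}$$

as in [1, Corollary 1]. We write $\lambda^*(\boldsymbol w)$ for the largest throughput at which some finite deadline can be supported.

**Definition 1.** The *deadline problem* takes positive integers $w_1,\dots,w_n,\lambda,\tau$ and asks whether some policy supports $\tau$. If so, the instance is *feasible*.

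### B. Policy Structure

A policy is *cyclic* if it repeats with some period $K$, and we extend such a policy periodically to all $t\in\mathbb Z$. It is *almost-regular* if the inter-scheduling times of each link differ from one another by at most one. The state graph of [1] gives an upper bound on the complexity.

**Lemma 1.** *Every feasible instance has a supporting cyclic policy, and the deadline problem is in PSPACE.*

*Proof.* Take as vertices the nonnegative integer queue vectors with total at most $\lambda(\tau-1)$, and as arcs the effects of one admissible slot. A supporting policy gives an infinite walk, and hence a cycle. Conversely, the queue update is monotone in the queue vector, so repeating the activations of a cycle from the empty state satisfies (1). A cycle can be guessed one vertex at a time in polynomial space, and NPSPACE equals PSPACE [11]. ∎

To analyze a fixed policy, we follow paths through its table of activations.

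**Definition 2.** A *trace* assigns a link $e(t)$ to each slot $t$ of a finite, possibly empty, interval, with $e(t)$ nondecreasing. Its *gain* is

$$\sum_t\Big(1-\frac{w_{e(t)}}{\lambda}\,\mu_{e(t)}(t)\Big).$$

**Lemma 2.** *For $\phi\ge1$, a cyclic policy supports $\tau$ if and only if every trace has gain at most $\tau-1$.*

*Proof.* Put $X_0(t)=\lambda t$. Adjacent links are never active together, so

$$X_e(t)=\min\{X_e(t-1)+w_e\mu_e(t),\ X_{e-1}(t)\}.$$

Unrolling this recursion gives

$$X_n(t)=\min_{0\le t_0\le\dots\le t_n=t}\Big(\lambda t_0+\sum_{e=1}^n w_e\sum_{t_{e-1}<s\le t_e}\mu_e(s)\Big).$$

Thus $t-X_n(t)/\lambda$ is the largest gain of a trace on an interval $(t_0,t]$ with $t_0\ge0$. By periodicity, every trace has a translate of this form. Now apply (1). ∎

In particular, shifting a cyclic policy in time does not change the deadlines it supports.

## III. Sliding Constraints

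We first isolate the combinatorial problem that a route will simulate. Fix an alphabet $\{1,\dots,m\}$, a frame length $M$, and a window length $D$ that is a positive multiple of $M$. Let $f(i,a)$ be an integer for each $0\le i<D$ and each letter $a$.

*Frame* $q$ of a sequence $(a_y)_{y\in\mathbb Z}$ consists of $a_{qM},\dots,a_{qM+M-1}$. The window beginning at this frame has sum

$$S_q=\sum_{i=0}^{D-1}f(i,a_{qM+i}).$$

A constant term can be included in $S_q$ by adding it to $f(0,\cdot)$.

**Definition 3.** A *sliding equation* asks for a periodic sequence with $S_q=0$ for all $q$. A *sliding inequality* also specifies an integer $c\ge0$, and asks for a periodic sequence with

$$S_q\le c\,(q\bmod2)\qquad\forall\,q\in\mathbb Z.\tag{2}$$

We write $U\ge1$ for an integer bound on $c$ and all $|f(i,a)|$.

**Lemma 3.** *Deciding whether a sliding equation has a solution is PSPACE-hard, even when $M=1$ and $U=O(m)$.*

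*Proof.* See Appendix A. ∎

A deadline imposes inequalities, so we must convert equations into the form (2). The alternating bound is essential. With a constant bound, averaging over $q$ shows that some constant sequence is always optimal.

**Lemma 4.** *A sliding equation with parameters $(m,M,D,U)$ can be converted in polynomial time into a sliding inequality with parameters $(m+1,M,2D,O(MDU))$. Call the new letter blank. The solutions of the inequality are exactly the sequences whose odd frames are blank and whose even frames, concatenated, solve the equation.*

*Proof.* Set $f(i,\text{blank})=0$. Let $b_q$ count the non-blank letters of frame $q$. Let $E_q$ be the original window sum, evaluated on the concatenation of the $D/M$ frames $q,q+2,q+4,\dots$. Put $Z=2DU+1$ and $\Phi_q=Zb_q+E_q$. We impose

$$\Phi_{q+1}-\Phi_q+ZM\le2ZM\,(q\bmod2).\tag{3}$$

The left side is a window sum over $2D$ letters, so this is a sliding inequality with the stated parameters.

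Sum (3) over an even period of a solution. The two sides have the same total, so equality holds for each $q$. For even $q$, this gives

$$Z(b_q-b_{q+1}-M)=E_{q+1}-E_q.$$

The right side is smaller than $Z$ in absolute value, so $b_q=M$ and $b_{q+1}=0$. All odd frames are therefore blank. It follows that $E_{q+1}=0$, and then $E_q=0$, for every even $q$.

Conversely, a sequence of the stated form has $\Phi_q=ZM$ for even $q$ and $\Phi_q=0$ for odd $q$. It satisfies (3). ∎

## IV. Route Construction

This section proves that a solitary flow can simulate any sliding inequality.

**Theorem 1.** *Fix $\phi\ge1$. From a sliding inequality with parameters $(m,M,D,U)$, one can compute in polynomial time an instance $(\boldsymbol w,\lambda,\tau)$ with $n=\Theta(mD)$ links and all numbers polynomial in $m$, $D$ and $U$, such that:*

1. *The instance is feasible if and only if the inequality has a solution.*
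2. *A supporting policy of period $K$ yields a solution that repeats after an even number of frames, at most $K$.*
3. *The throughput is $\lambda=\lambda^*(\boldsymbol w)$, and some policy of period polynomial in $n$ supports $\tau+1$.*
4. *If $\phi=1$ and the instance is feasible, then an almost-regular policy supports $\tau$.*

We measure traffic in units of $\lambda$, so that $\lambda=1$ and widths are rational. Denominators are cleared at the end of the section.

### A. Narrow Links and Bridges

The route has *narrow links* numbered $1,\dots,N+1$, with widths $v_j>1$. Between narrow links $j$ and $j+1$ lies *bridge* $j$, which consists of $\phi$ wide links. Every link of a bridge interferes with both neighboring narrow links. Under primary interference, a bridge is a single link.

Define the decreasing function

$$\gamma_j(g)=g-v_j(g-\phi).$$

Let $\nu_j(t)$ be the first slot by which the links of bridge $j$ have been activated in route order, all after slot $t$. We call $(t,\nu_j(t)]$ a *step* of the bridge. We build traces from two moves.

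*Waiting.* A trace can remain on narrow link $j$ for $g$ slots. If the link is idle in $I$ of them, the gain is

$$\gamma_j(g)+v_j(I-\phi).\tag{4}$$

In particular, waiting through a step of length $g$ of either adjacent bridge gains at least $\gamma_j(g)$.

*Crossing.* During $(t,\nu_j(t)]$, a trace can start at the first link of bridge $j$ and advance by one link whenever its current link would be active. The link it advances to is idle in that slot, by interference. The trace reaches narrow link $j+1$ in slot $\nu_j(t)$ and gains exactly $\nu_j(t)-t$.

### B. Slice Widths

Set

$$N=2mD+3,\qquad L=20\phi^2N^2,\qquad A=(2m+1)L-1.$$

The nominal step lengths are

$$B_1=2MA,\qquad B_2=MA,\qquad B_3=A,\qquad B_j=L\quad(j\ge4).$$

The deadline is chosen to allow one nominal step per bridge:

$$\Gamma_j=\phi+\sum_{i<j}B_i,\qquad\Gamma=\Gamma_{N+1},\qquad\tau=\Gamma+1.$$

We also need three small constants,

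$$\delta=\frac1{8N^2},\qquad\sigma=\frac1{2NB_1},\qquad\varepsilon=\frac{\sigma}{4NU\Gamma}.$$

Note that $(D+1)U\varepsilon<\sigma$.

The links of bridge 1 have width $B_1$, and all other wide links have width $\tau$. Each narrow width $v_j$ is determined by prescribing one value of $\gamma_j$.

| Narrow link | Prescribed value | Role |
|---|---|---|
| $j=1$ | $\gamma_1(B_1)=0$ | marks pairs of frames |
| $j=2$ | $\gamma_2(B_2)=-\varepsilon c$ | marks frames |
| $j=3$ | $\gamma_3(B_3)=-\sigma$ | marks letters |
| even $j\ge4$ | $\gamma_j(L-1)=\sigma$ | *guard* |
| $j=3+2(mi+a)$, with $0\le i<D$ and $1\le a\le m$ | $\gamma_j(L-1)=\varepsilon f(i,a)$ | stores a coefficient |

The identity $v_j-1=(\phi-\gamma_j(g))/(g-\phi)$ gives $v_j-1\ge1/B_1$ for $j\le3$. For $j\ge4$, it gives $1/(2L)\le v_j-1\le1/(10N^2)$. The function $\gamma_j$ has slope $-(v_j-1)$, and $B_1\ge2L$. Hence

$$\gamma_j(B_j)\ge-\delta\quad\text{for all }j,\tag{5}$$

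$$\gamma_j(B_j-1)>0\quad\text{for }j\le3\text{ and for guards},\tag{6}$$

$$\gamma_j(L)\le-(N+2)\sigma\quad\text{for }j\ge4.\tag{7}$$

### C. From Sequences to Policies

*Round* $y$ is the interval of slots $\big((y+M+1)A,\ (y+M+2)A\big]$. A *pattern* is a periodic set $F\subseteq\mathbb Z$, containing $A\mathbb Z$, that divides each round into $2m$ *long* steps of length $L$ and one *short* step of length $L-1$.

Let $p_y\in\{0,\dots,2m\}$ count the long steps before the short step in round $y$. The pattern *encodes* $(a_y)$ if $p_y=2a_y-1$ for all $y$. Given a pattern, put

$$F_j=B_j\mathbb Z\quad(j\le3),\qquad F_j=F\quad(j\ge4).\tag{8}$$

These sets increase with $j$.

Suppose that the intervals between consecutive points of $F_j$ are steps of bridge $j$. Suppose also that a trace reaches narrow link 2 at time $B_1\lfloor q/2\rfloor$ with gain $\Gamma_2$. The *test of frame $q$* continues this trace as follows.

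1. It waits for $(q\bmod2)$ steps of length $B_2$.
2. It crosses bridges 2 and 3, reaching narrow link 4 at the start of round $qM$.
3. For $D$ rounds, it crosses a bridge in every long step and waits through every short step.

In round $qM+i$, the test waits on narrow link $4+2mi+p_{qM+i}$. By (4), its gain is at least

$$T_q=\Gamma-\varepsilon c\,(q\bmod2)+\sum_{i=0}^{D-1}\gamma_{4+2mi+p_{qM+i}}(L-1).\tag{9}$$

Every round belongs to some test. If some $p_y$ is even, that test waits on a guard, and $T_q\ge\Gamma+\sigma-(D+1)U\varepsilon>\Gamma$. If all $p_y$ are odd, then $T_q=\Gamma+\varepsilon\big(S_q-c\,(q\bmod2)\big)$. Therefore

$$T_q\le\Gamma\ \ \forall q\quad\Longleftrightarrow\quad F\text{ encodes a solution of (2)}.\tag{10}$$

Define the policy $\pi_F$ as follows. For each $t\in F_j$, activate the links of bridge $j$ in order in the $\phi$ slots ending at $t$. Activate each narrow link whenever no link of an adjacent bridge is active. Wide links that are active together are a multiple of $\phi+1$ hops apart, as are narrow links, so $\pi_F$ is admissible.

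**Lemma 5.** *If $F$ encodes a sequence, then the backlog under $\pi_F$ never exceeds $\max\{\Gamma,\max_qT_q\}$, which is less than $\Gamma+1$.*

*Proof.* See Appendix B. ∎

### D. From Policies to Sequences

The harder direction is to show that the scheduler has no other options. Fix any cyclic policy that supports $\tau$. By Lemma 2, every trace has gain at most $\Gamma$. Every link must be activated, so each $\nu_j(t)$ is finite.

Let $H_j(t)$ be the largest gain of a trace that ends at time $t$ and uses no link beyond narrow link $j$. The next lemma splits the single end-to-end deadline into a bound for every prefix of the route.

**Lemma 6.** *For all $j$ and $t$, we have $H_j(t)\le\Gamma_j+\frac14$.*

*Proof.* We show that a trace can be extended across bridge $j$ with additional gain at least $B_j-1/(4N)$. Follow the steps $t,\nu_j(t),\nu_j(\nu_j(t)),\dots$. Wait on narrow link $j$ until the first step of length at least $B_j$, and cross in that step. Each earlier step gains at least $\gamma_j(B_j-1)$.

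If $j\le3$ or $j$ is a guard, this quantity is positive by (6). Gains are bounded, so the wait ends, and it loses nothing.

Otherwise, narrow link $j+1$ is a guard. A different trace could wait on that guard through the same steps and gain at least $\sigma$ in each. There are therefore at most $\Gamma/\sigma$ such steps. Our trace loses at most $U\varepsilon$ in each, for a total of at most $1/(4N)$.

Extending across all remaining bridges gives $H_j(t)+(\Gamma-\Gamma_j)-\frac14\le\Gamma$. ∎

An overlong step or an extra idle slot adds at least one unit of gain, and Lemma 6 leaves no room for it. This determines the steps of every bridge, up to the choice of a pattern.

**Lemma 7.** *Let a policy of period $K$ support $\tau$. Then $B_1$ divides $K$. After a shift of time, there is a pattern $F$ of period $K$ such that $\nu_j$ maps each point of $F_j$ to the next, for every bridge $j$. Moreover, $H_2(t)\ge\Gamma_2$ for all $t\in F_1$.*

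*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* If the inequality has a solution, encode it by a pattern $F$. By (10) and Lemma 5, the policy $\pi_F$ supports $\tau$. When $\phi=1$, the inter-scheduling times of a wide link under $\pi_F$ are constant or lie in $\{L-1,L\}$, and those of a narrow link lie in $\{1,2\}$. Thus $\pi_F$ is almost-regular.

Conversely, a feasible instance has a supporting policy of some period $K$, by Lemma 1. Lemma 7 shows that every test is a trace of this policy, so $T_q\le\Gamma$ for all $q$. By (10), the pattern encodes a solution. This solution repeats after $2K/B_1$ frames. We have proved parts 1, 2 and 4.

For part 3, apply Lemma 5 to a constant sequence. The resulting policy supports $\tau+1$, and its period $B_1$ is polynomial in $n$. Narrow link 1 and the links of bridge 1 interfere pairwise. At unit throughput they need a fraction $1/v_1+\phi/B_1=1$ of all slots, so no larger throughput is possible.

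Finally, all prescribed values of $\gamma_j$ are integer multiples of $\varepsilon$, and $1/\varepsilon$ is an integer. Multiplying the throughput and all widths by

$$\varepsilon^{-1}(B_1-\phi)(B_2-\phi)(B_3-\phi)(L-1-\phi)$$

makes them integers that are polynomial in $m$, $D$ and $U$. The route has $(\phi+1)N+1$ links. ∎

## V. Interference Models

Without interference, an instance is feasible exactly when $\tau\ge n$ and $\lambda\le\min_ew_e$ [1]. We now treat the other models.

### A. Primary and $\phi$-Hop Interference

**Theorem 2.** *For every fixed $\phi\ge1$, the deadline problem is PSPACE-complete. It remains PSPACE-hard when all numbers are polynomial in $n$, the throughput equals $\lambda^*(\boldsymbol w)$, and $\tau+1$ is known to be feasible. For $\phi=1$, it also remains PSPACE-hard when only almost-regular policies are allowed.*

*Proof.* Membership is Lemma 1. For hardness, compose Lemma 3, Lemma 4 and Theorem 1. The coefficient bound is polynomial in $mD$, so all numbers are polynomial in $n$. ∎

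We next obtain the exponential dependence asserted in [1, Theorem 4] for all algorithms, under a standard assumption. The Exponential Time Hypothesis (ETH) and the sparsification lemma [12] imply that 3-SAT with $v$ variables and $k$ clauses cannot be decided in time $2^{o(v+k)}$.

**Theorem 3.** *Fix $\phi\ge1$ and assume ETH. With numbers written in binary, the deadline problem cannot be decided in time $2^{o(n)}$ times a polynomial in the input length.*

*Proof.* The textbook reduction turns such a formula into a subset sum instance with $p=O(v+k)$ items $z_0,\dots,z_{p-1}$ and a target $z$. Take the alphabet $\{0,1\}$ and $M=D=p$. The sliding equation

$$\sum_{i<p}z_i\,a_{qp+i}-z=0$$

has a solution exactly when the subset sum instance does. Lemma 4 and Theorem 1 turn it into a route with $O(p)$ links. ∎

Our third consequence needs no complexity assumption.

**Theorem 4.** *Fix $\phi\ge1$. For infinitely many $n$, there is a feasible $n$-link instance, with all numbers polynomial in $n$, on which every cyclic policy supporting $\tau$ has period $2^{\Omega(n)}$. On the same route and at the same throughput, a policy of period polynomial in $n$ supports $\tau+1$.*

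*Proof.* We encode a $d$-bit counter, with $d\ge2$ and $M=1$. A letter is a triple of bits $(\mathrm{mark},\mathrm{in},\mathrm{old})$. Define two further bits by

$$2\,\mathrm{out}+\mathrm{new}=\mathrm{old}+\max\{\mathrm{mark},\mathrm{in}\}.$$

Using subscripts for positions in the sequence, impose

$$(\mathrm{out}_q-\mathrm{in}_{q+1})+2(\mathrm{new}_q-\mathrm{old}_{q+d})+4\Big(\sum_{i<d}\mathrm{mark}_{q+i}-1\Big)=0.$$

The first two brackets lie in $\{-1,0,1\}$, so the equation holds exactly when all three vanish. Marks then occur exactly every $d$ positions.

Read the $d$ old bits beginning at a mark as a binary number, least significant bit first. The other two conditions say that the next such number is larger by one, modulo $2^d$. Solutions exist, and each has period at least $2^d$. The alphabet and coefficients are bounded, so Lemma 4 and Theorem 1 give the result with $n=\Theta(d)$. ∎

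The state graph of Lemma 1 has at most $(\lambda\tau)^n$ vertices. For polynomially bounded numbers, a period of $2^{O(n\log n)}$ is therefore always enough. The exponent in Theorem 4 is optimal up to a logarithmic factor.

### B. Total Interference

The construction relies on distant links transmitting together. When only one link can be active, the throughput-optimal point has more structure. It is given by $\sum_e\lambda/w_e=1$ [1].

For offsets $\theta\in\mathbb Z^n$, let $\lfloor x\rfloor_e$ and $\lceil x\rceil_e$ denote rounding down and up to the grid $\theta_e+w_e\mathbb Z$. For integers $s$ and $t$, define

$$\overline x_0(s)=\lambda s,\qquad\overline x_e(s)=\lfloor\overline x_{e-1}(s)\rfloor_e,$$

$$\underline x_{n+1}(t)=\lambda t,\qquad\underline x_e(t)=\lceil\underline x_{e+1}(t)\rceil_e.$$

Suppose each link sends full batches that end on its grid. Then $\overline x_e(s)$ bounds what link $e$ can have served by slot $s$. Likewise, $\underline x_e(t)$ is what it must serve to deliver the packets that arrive by slot $t$.

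**Theorem 5.** *Under total interference, with integer widths and throughput satisfying $\sum_e\lambda/w_e=1$, the minimum feasible deadline is*

$$1+\min_{\theta\in\mathbb Z^n}\ \max_{s,t\in\mathbb Z}\ \Big(\sum_{e=1}^n\frac{\underline x_e(t)-\overline x_e(s)}{w_e}-(t-s)\Big).\tag{11}$$

*The deadline problem restricted to these instances is in $\Sigma_2^p$.*

*Proof.* See Appendix D. ∎

For $\lambda=1$ and $w_e=n$, the offsets $\theta=0$ give $2n-1$, which is the round-robin deadline in [1].

### C. Discussion

Unless NP equals PSPACE, Theorem 2 shows that feasibility has no short, efficiently checkable certificates. In particular, it cannot be captured by an integer linear program constructed in polynomial time. Since $\tau$ is polynomially bounded, the minimum deadline also has no fully polynomial approximation scheme unless P equals PSPACE. This supports the decision in [1] to work with sufficient conditions.

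Theorem 5 marks a limit of the phenomenon. At maximum throughput, Theorem 2 does not extend to total interference unless PSPACE equals $\Sigma_2^p$.

Our hard instances have two special features. Their narrow links are nearly saturated, and a single slot of deadline separates the hard question from an easy one. The reduction does not address constant-factor approximation, or throughputs that are a fixed fraction below $\lambda^*(\boldsymbol w)$.

## VI. Conclusion

We determined the complexity of the feasible region of a solitary flow. Under $\phi$-hop interference with any fixed $\phi\ge1$, membership is PSPACE-complete, even at maximum throughput and with small numbers. Saving one slot of deadline can raise the required schedule length from polynomial to exponential. Under total interference, the minimum deadline at maximum throughput is given by an iterated rounding formula. Open problems include the best approximation ratio for the minimum deadline, and the complexity of total interference below maximum throughput.

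## Appendix

### A. Proof of Lemma 3

The argument combines periodic satisfiability [7] with the usual encoding of a computation by tiles [13].

Take a deterministic polynomial-space machine that halts on every input, and fix an input. Encode configurations by $p$-bit strings, where $p$ is polynomial in the input length. Let $\mathrm{next}$ be the transition map, which fixes halting configurations and is computed by a circuit of polynomial size.

Form a graph on pairs $(u,z)$, where $0\le u<2^p$ and $z\in\{0,1\}^p$. Its arcs are

- $(u,z)\to(u+1,\mathrm{next}(z))$, if $u<2^p-1$;
- $(2^p-1,z)\to(0,z_{\rm start})$, if $z$ is accepting.

Every closed walk passes through $(0,z_{\rm start})$, so one exists exactly when the machine accepts.

Express the arc relation in conjunctive normal form, adding a variable for each gate of its circuit. This gives clauses $C_1,\dots,C_k$ in two vectors $x,x'\in\{0,1\}^d$. The machine accepts if and only if some periodic sequence of vectors satisfies all clauses on every consecutive pair.

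We check this with a tape of $d$ cells, where cell $i$ holds the pair $(x_i,x'_i)$. The tape is swept repeatedly. Sweep 0 advances to the next pair of vectors, and sweep $r\ge1$ checks $C_r$.

A letter describes one visit to a cell. It consists of an *entry state* $(i,r,\beta)$, with $1\le i\le d$, $0\le r\le k$ and $\beta\in\{0,1\}$, together with the *old* and *new* contents of the cell. Put $\beta'=1$ if $\beta=1$, or $r=0$, or the old contents satisfy a literal of $C_r$ in the variables $x_i,x_i'$. Otherwise put $\beta'=0$. The alphabet contains the letters that meet these conditions:

- If $r=0$, the first new bit equals the second old bit.
- If $r\ge1$, the new contents equal the old contents.
- If $i=d$, then $\beta'=1$.

The *exit state* is $(i+1,r,\beta')$ if $i<d$, and $(1,(r+1)\bmod(k+1),0)$ if $i=d$.

Number the states consecutively from zero, and number the contents from 0 to 3. Consider the sliding equation

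$$4\big(\mathrm{exit}(a_q)-\mathrm{entry}(a_{q+1})\big)+\mathrm{new}(a_q)-\mathrm{old}(a_{q+d})=0.$$

It holds exactly when both differences vanish. The first condition makes the visits run through the cells and sweeps in order, carrying the flag $\beta$. The second makes each visit read what the previous visit to that cell wrote.

A periodic solution therefore yields a periodic sequence of vectors that satisfies all clauses, and conversely. The alphabet has size $\Theta(dk)$, the window has length $d+1$, and the coefficients are $O(dk)$. ∎

### B. Proof of Lemma 5

First give all wide links infinite width. Let $h_j(t)$ be the amount of traffic that has arrived but has not been served by narrow link $j$ at the end of slot $t$.

Let $0\le t<t'$ be consecutive points of $F_j$. Narrow link $j$ is active in the first $t'-t-\phi$ slots of $(t,t']$ and idle in the rest. For $j\ge2$, let $u$ be the last point of $F_{j-1}$ with $u\le t$. The traffic delivered to narrow link $j$ before slot $t'$ is exactly what narrow link $j-1$ served by time $u$. Hence

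$$h_j(t')=\max\{h_j(t)+\gamma_j(t'-t),\ h_{j-1}(u)+t'-u\}.\tag{12}$$

For $j=1$, the second term is replaced by $\phi$. Since $\gamma_1(B_1)=0$, we have $h_1\le\phi$ on $F_1$.

The backlog is $h_{N+1}$. Between consecutive points of $F$, it first falls while the last queue drains, and then rises. It is therefore enough to bound it on $F$.

Unroll (12) until it reaches narrow link 1 or time 0. This writes the backlog as a sum of three kinds of terms:

- an initial term of at most $\phi$;
- at most one *crossing term* $t'-u$ for each bridge $j$, which is an integer no larger than $B_j$;
- for each narrow link $j\ge2$, a *wait*, which is the sum of $\gamma_j$ over some consecutive steps of $F_j$.

Waits on links 2 and 3 are nonpositive. All $p_y$ are odd, so no two short steps are adjacent. A wait on a link $j\ge4$ with no long step is thus at most $\sigma$. By (7), a wait with $\ell\ge1$ long steps is at most

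$$(\ell+1)\sigma-\ell(N+2)\sigma\le-N\sigma.$$

In particular, all waits together contribute at most $N\sigma<1$. If a crossing term is missing or is less than its $B_j$, the sum is at most $\Gamma$. The same holds if a wait on a link $j\ge4$ contains a long step.

In the remaining case, every bridge is crossed in a full nominal step. Narrow link 4 is then reached at the start of a round. During the next $D$ rounds, each long step is a crossing and each short step is a wait. These waits occur on links that store coefficients, and total at most $DU\varepsilon<\sigma$. The following step is long, so there is no further wait.

If there is a wait on link 3, it contributes at most $-\sigma$, and the sum is again at most $\Gamma$. Otherwise, suppose the wait on link 2 has $r\ge0$ steps. Narrow link 4 is reached at the start of round $qM$ for some $q\equiv r\pmod2$. Since $-\varepsilon cr\le-\varepsilon c\,(q\bmod2)$, the sum is at most $T_q$.

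This proves the bound for infinite widths, and $T_q\le\Gamma+DU\varepsilon<\Gamma+1=\tau$. No wide link ever holds more than $\tau$. Bridge 1 carries at most $v_1(B_1-\phi)=B_1$ at a time. The actual widths therefore give the same dynamics. ∎

### C. Proof of Lemma 7

*The first bridge.* The map $\nu_1$ commutes with translation by $K$, so it has a periodic orbit modulo $K$. Choose $(t_i)_{i\in\mathbb Z}$ with $t_{i+1}=\nu_1(t_i)$ and with $t_i\bmod K$ periodic. Put $g_i=t_{i+1}-t_i$. Let narrow link 1 have $\phi+x_i$ idle slots in $(t_i,t_{i+1}]$, so that $x_i\ge0$.

Crossing from $t_i$ and applying Lemma 6 gives $g_i\le B_1+\phi$.

Suppose that $x_{i-1}=0$. The first link of the bridge is then active exactly once in $(t_{i-1},t_i]$, in a slot $u\le t_i-\phi+1$. Thus $\nu_1(u)=t_{i+1}$. A trace can spend slot $u$ on narrow link 1 and then cross, so

$$H_2(t_{i+1})\ge1+t_{i+1}-u\ge\phi+g_i.\tag{13}$$

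Lemma 6 now gives $g_i\le B_1$. In all cases, therefore, $g_i-B_1\le\phi x_{i-1}$.

Waiting on narrow link 1 for a full period of the orbit cannot have positive gain, because it could be repeated indefinitely. Summing (4) over such a period gives

$$0\ge\sum_i\big(v_1x_i-(v_1-1)(g_i-B_1)\big)\ge\big(v_1-\phi(v_1-1)\big)\sum_ix_i.$$

We have $\phi(v_1-1)=\phi^2/(B_1-\phi)<1$, so every $x_i$ is zero. Then every $g_i$ is at most $B_1$, and the first inequality forces $g_i=B_1$.

The last link of the bridge is active exactly at the times $t_i$, so $B_1$ divides $K$. Shift time so that these times form $F_1=B_1\mathbb Z$. By (13), $H_2\ge\Gamma_2$ on $F_1$.

*One step of a later bridge.* Let $2\le j\le N$, and suppose that $H_j(t)\ge\Gamma_j-\frac12$. We claim:

(a) $\nu_j(t)\le t+B_j$, and $H_j(\nu_j(t))\ge H_j(t)-\delta$.

(b) Within $(t,t+B_j]$, the last link of bridge $j-1$ can be active only in slot $\nu_j(t)$.

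For (a), cross from $t$ and apply Lemma 6 to $H_{j+1}$. This gives $\nu_j(t)-t\le B_j+\frac34$, and the left side is an integer. The second assertion follows by waiting and using (5).

For (b), suppose narrow link $j$ had more than $\phi$ idle slots in $(t,t+B_j]$. By (4) and (5), waiting would give

$$H_j(t+B_j)\ge\Gamma_j-\tfrac12-\delta+1,$$

contrary to Lemma 6. Its only idle slots in this interval are therefore the $\phi$ ordered activations of bridge $j$ that end at $\nu_j(t)$. The last link of bridge $j-1$ can be active only in those slots. It also interferes with the first $\phi-1$ links of bridge $j$, which leaves only $\nu_j(t)$.

*Induction along the route.* We construct the sets $F_j$ in order. Assume that $F_{j-1}$ has the form (8), that $\nu_{j-1}$ maps each of its points to the next, and that

$$H_j(t)\ge\Gamma_j-2N(j-2)\delta\qquad\forall\,t\in F_{j-1}.\tag{14}$$

This holds for $j=2$. The right side of (14) is always at least $\Gamma_j-\frac14$.

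Take consecutive points $t<t'$ of $F_{j-1}$, and put $\rho=\lceil(t'-t)/B_j\rceil$. This equals $2$, $M$ and $2m+1$ for $j=2,3,4$, and equals 1 for $j\ge5$. In every case $\rho\le N$, so $\rho\delta\le\frac14$.

Set $s_0=t$ and $s_{i+1}=\nu_j(s_i)$. By repeated use of (a), each of the first $\rho$ steps has length at most $B_j$, and

$$H_j(s_i)\ge H_j(t)-i\delta\ge\Gamma_j-\tfrac12\qquad(0\le i\le\rho).\tag{15}$$

The last link of bridge $j-1$ is active at $t'$. By (b), none of these steps jumps over $t'$.

Suppose that $s_\rho<t'$. Counting $t'$ itself, narrow link $j$ then has at least $\rho\phi+1$ idle slots in $(t,t']$. This interval has length at most $\rho B_j$, so waiting through it gains at least $\rho\gamma_j(B_j)+v_j\ge\frac34$. This gives $H_j(t')\ge\Gamma_j+\frac12$, contrary to Lemma 6. Fewer than $\rho$ steps cannot reach $t'$, and so $s_\rho=t'$.

Let $F_j$ consist of the points $s_0,\dots,s_\rho$, taken over all consecutive pairs $t<t'$.

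- For $j=2,3$, we have $t'-t=\rho B_j$, so every step has length $B_j$.
- For $j=4$, there are $2m+1$ steps of length at most $L$, with total length $(2m+1)L-1$. Exactly one is short and the others are long. Since $A$ divides $K$, the set $F_4$ has period $K$, and it is a pattern.
- For $j\ge5$, we have $F_j=F_{j-1}$.

It remains to establish (14) for $j+1$. If a point of $F_j$ ends a step of length $B_j$, cross in that step. By (15), the additional loss is at most $N\delta$.

If the point ends a short step, cross in the most recent long step and then wait on narrow link $j+1$. A pattern has at most two consecutive short steps, so by (5) this loses at most a further $2\delta$. Since $N+2\le2N$, the induction is complete. ∎

### D. Proof of Theorem 5

We show that $\tau$ is feasible if and only if some $\theta$ satisfies

$$\sum_e\frac{\underline x_e(t)-\overline x_e(s)}{w_e}\le t+\tau-1-s\qquad\forall\,s,t\in\mathbb Z.\tag{16}$$

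*Necessity.* Take a cycle of length $K$ in the state graph of Lemma 1, and repeat it in both directions. Define $X_e(t)$ as $\lambda t$ minus the total queue at links $1,\dots,e$ after slot $t$.

Link $e$ carries $\lambda K$ packets per cycle, so it needs at least $\lambda K/w_e$ slots. These quantities sum to $K$. Hence every slot carries exactly one full batch.

Put $\theta_e=X_e(0)$, so that $X_e$ stays on its grid. We have $\lambda s\ge X_1(s)\ge\dots\ge X_n(s)$ and $X_n(t+\tau-1)\ge\lambda t$. Induction along the route gives

$$X_e(s)\le\overline x_e(s),\qquad X_e(t+\tau-1)\ge\underline x_e(t).$$

The sum $\sum_eX_e/w_e$ increases by exactly one in each slot, and (16) follows.

*Sufficiency.* Number the packets in order of arrival. For each $x\in\theta_e+w_e\mathbb Z$, create a unit job $(e,x)$, which sends the packets in $(x-w_e,x]$ over link $e$. Its release and due slots are

$$\min\{s:\overline x_e(s)\ge x\}\qquad\text{and}\qquad\tau-1+\min\{t:\underline x_e(t)\ge x\}.$$

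Jobs released before slot 1 contain no packets and are discarded.

Job $(e,x)$ must follow $(e,x-w_e)$ and, if $e>1$, also $(e-1,\lceil x\rceil_{e-1})$. By the definitions, each predecessor is released no later and is due no later than $(e,x)$. In each slot, run the available job with the earliest due slot, breaking ties by smallest $e$ and then smallest $x$. This rule respects all precedences.

The number of jobs released after slot $s$ and due by slot $t+\tau-1$ is at most

$$\sum_e\frac{\max\{0,\ \underline x_e(t)-\overline x_e(s)\}}{w_e}.$$

For $e<n$, the inequalities $\underline x_e(t)\le\overline x_e(s)$ and $\underline x_{e+1}(t)\le\overline x_{e+1}(s)$ are both equivalent to $\underline x_{e+1}(t)\le\overline x_e(s)$. The terms of the sum are therefore all zero or all positive. By (16), the sum is at most $\max\{0,t+\tau-1-s\}$.

Thus no job is due before its release, and no interval contains the windows of more jobs than it has slots. For unit jobs under these conditions, the earliest-due rule meets every due slot [14]. All packets arriving by slot $t$ are then delivered by slot $t+\tau-1$. Letting active links forward additional available packets can only advance deliveries.

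*Complexity.* We may take $0\le\theta_e<w_e$. Since $\sum_e\lambda/w_e=1$, the difference between the two sides of (16) has period $\prod_ew_e$ in each of $s$ and $t$. Feasibility therefore has the form "there is a $\theta$ such that, for all $s$ and $t$, a polynomial-time test holds," with all variables of polynomial length. This places the problem in $\Sigma_2^p$. ∎
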